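# Consistency and rates of kernel ψ-regression forecasts for functional ergodic data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the kernel estimator of the ψ-regression evaluated at the next curve of a stationary functional time series, with martingale difference scores and no mixing condition. This forecast can be inconsistent for ergodic data, however slowly the small ball probabilities decrease. This happens for every nonincreasing compactly supported kernel in every infinite dimensional separable Banach space, and for every nonincreasing kernel under the supremum norm. In $L^p$, for bounded Lipschitz scores, the best exponent that a nonincreasing kernel can guarantee in the stochastic term is $\min(1/2,1/p)$, up to logarithms. Finally, for a Hölder ψ-regression, weights based on shared neighbours attain the rate of independent sampling in every separable semi-metric space, with no entropy condition and no logarithmic loss.

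**Keywords:** Ergodic data, functional data, robust regression, prediction, positive definite kernel.

## 1 Introduction

Prediction is a principal motivation for nonparametric regression with dependent functional data (Ferraty and Vieu (2006)). Mixing conditions are hard to check, and Laïb and Louani (2010, 2011) proposed to work with ergodic processes. Gheriballah et al. (2013) extended their approach to robust regression. Benziadi, Gheriballah and Laksaci (2016) then studied the asymptotic normality of the robust estimator $\widehat\theta_x$ at a fixed curve $x$. In their Section 6.3 they propose to forecast by substituting the last observed curve for $x$.

Results at a fixed curve do not justify this substitution. They rely on the fact that the centred score is a martingale. The last curve depends on the past errors, so the martingale property is lost. The usual remedy is uniform convergence in $x$, which requires entropy conditions (Ferraty et al. (2010), Laïb and Louani (2011)). A forecast from independent data needs no such conditions.

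Several related results avoid mixing. In finite dimension, Yakowitz et al. (1999) construct a consistent estimator of a Lipschitz regression, and Györfi et al. (1998) give negative results on universal forecasting. Delattre and Gaïffas (2011) obtain random rates at a fixed point under martingale errors. Kulkarni and Posner (1995) allow arbitrary covariates in a totally bounded set, with conditionally independent responses. Online methods allow the covariates to react to past responses, and their bounds involve a dimension or an entropy (Hazan and Megiddo (2007), Kpotufe and Orabona (2013), Rakhlin and Sridharan (2014)). To our knowledge, it has not been determined whether small ball probabilities alone govern the kernel forecast for ergodic data.

We show that they do not, and that the answer depends on the geometry of the space. Among nonincreasing kernels, compactly supported ones can be inconsistent in every infinite dimensional Banach space, and all can be inconsistent in $C[0,1]$. In $L^p$, some kernel retains the exponent $1/2$ of independent sampling if and only if $p\le2$. The defect lies in the weights: a simple modification restores the independent rate in every separable semi-metric space. The main tool is a dimension-free inequality for positive semidefinite weights.

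Section 2 defines the forecasts and Section 3 gives the hypotheses. The results are in Section 4. Sections 5 and 6 treat special cases and applications, and the lemmas are proved in the Appendix.

## 2 The ψ-regression model and its forecasts

Let $(X_i,Y_i)_{i\in\mathbb Z}$ take values in $\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a separable semi-metric space. Thus $d$ satisfies the triangle inequality but may vanish at distinct points. Let $\psi(y,t)$ be a Borel function, nonincreasing in $t$. The ψ-regression $\theta_x$ is the zero of $t\mapsto\mathbb E[\psi(Y_1,t)\mid X_1=x]$.

We observe $(X_i,Y_i)_{1\le i\le n}$ and $X_{n+1}$, and we estimate $\theta_{X_{n+1}}$. Nonnegative weights $W_1,\dots,W_n$, of total mass $N=\sum_iW_i$, define the forecast

$$\widehat\theta_n=\sup\Big\{t:\ \sum_{i=1}^nW_i\,\psi(Y_i,t)>0\Big\}.$$

**The kernel forecast** $\widehat\theta_n^K$. A *kernel* is a nonincreasing, right-continuous function $K:[0,\infty)\to[0,1]$ with $K(0)=1$ and $K(u)\to0$ as $u\to\infty$. We put

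$$W_i=\tau_i\,K\big(h^{-1}d(X_{n+1},X_i)\big).$$

The weights are *flat* if $\tau_i=1$, as in Benziadi et al. (2016), and *tapered* if $\tau_i=i/(n+1)$.

**The shared neighbour forecast** $\widehat\theta_n^J$. Let $m=\lfloor n/2\rfloor$ and define

$$A_t=\{j:\ t-m\le j\le t,\ d(X_j,X_t)\le h\},\qquad J_{st}=\frac{|A_s\cap A_t|}{|A_s\cup A_t|}.$$

We put $W_i=J_{i,n+1}$. This weight vanishes for $i<n+1-m$, so only $X_1,\dots,X_{n+1}$ are used. The ratio $J_{st}$ is Jaccard's index. Comparing points through their common neighbours is an idea from cluster analysis (Jarvis and Patrick (1973)).

## 3 Notations, hypotheses and comments

Let $\phi(x,r)=\mathbb P(d(X_1,x)<r)$, and let $\mathfrak G_{i-1}$ be the σ-field generated by $(X_j,Y_j)_{j<i}$ and $X_i$. The letters $c$ and $C$ denote positive constants which may change from line to line.

**(H1)** The process $(X_i,Y_i)$ is strictly stationary.

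**(H2)** There are $\gamma,\sigma,u_0>0$ such that, for $0<|u|\le u_0$, almost surely,

$$\operatorname{sgn}(u)\,\mathbb E[\psi(Y_i,\theta_{X_i}+u)\mid\mathfrak G_{i-1}]\le-\gamma|u|,\qquad \operatorname{Var}[\psi(Y_i,\theta_{X_i}+u)\mid\mathfrak G_{i-1}]\le\sigma^2.$$

**(H3)** For some $L\ge0$ and $0<\beta\le1$, we have $|\theta_x-\theta_y|\le L\,d(x,y)^\beta$.

**(H4)** The sequences $h=h_n\to0$ and $q_n\in(0,1]$ satisfy $nq_n\to\infty$ and $q_n/\phi(X_1,h_n/4)=O_P(1)$.

**(H5)** The function $\psi(y,\cdot)$ is Lipschitz, uniformly in $y$.

*Comments on the hypotheses.* Condition (H2) is a uniform version of the usual martingale and nonzero slope conditions. It allows the conditional law of $Y_i$ to depend on the whole past. Condition (H4) concerns only the law of one curve, and $nq_n$ is the effective sample size. Nothing is assumed about conditional small ball probabilities. The positive results do not even require ergodicity, while the counterexamples are ergodic. Condition (H5) is needed only for Theorem 3.

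## 4 Results

The first theorem holds in every space.

**Theorem 1.** *Assume (H1)–(H3). Let $n\ge2$, $h>0$, $0<q\le1$ and $0<\lambda\le nq$, with $\lambda\sigma\le\gamma u_0\sqrt{nq}$. Then*

$$\mathbb P\Big(|\widehat\theta_n^J-\theta_{X_{n+1}}|>L(2h)^\beta+\frac{\lambda\sigma}{\gamma\sqrt{nq}}\Big)\le\mathbb P\big(\phi(X_1,h/4)<q\big)+\frac{16}{\sqrt\lambda}.$$

*In particular, under (H4),*

$$\widehat\theta_n^J-\theta_{X_{n+1}}=O_P\big(h_n^\beta+(nq_n)^{-1/2}\big).$$

The kernel forecast has no such property. The next theorem covers least squares and, after rescaling the responses, every Huber score.

**Theorem 2.** *Let $\psi(y,t)=\psi_0(y-t)$, where $\psi_0$ is nondecreasing and $\psi_0(u)=u$ on $[-2,2]$. Let $h_n\to0$ and $\delta_n\to0$ be arbitrary positive sequences, and use flat or tapered weights.*

*In each case below there is a stationary ergodic process satisfying (H1)–(H3), with $\theta\equiv0$, compactly supported $X_i$ and independent symmetric signs $Y_i$, which has the following property. For some $0<c<1$ and along a subsequence,*

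$$\phi(X_1,bh_n)\ge\delta_n\ \text{ a.s.},\qquad \liminf\ \mathbb P\big(\widehat\theta_n^K\ge c\,\alpha_n,\ N\ge\delta_nk_n\big)\ge\tfrac12 .$$

1. *$\mathcal F$ is any infinite dimensional separable Banach space, and the kernel is positive on $[0,1)$ and zero on $[1,\infty)$. Here $b=1$, $\alpha_n=1$ and $k_n=nK(1-c/\sqrt n)$.*
2. *$\mathcal F=C[0,1]$ with the supremum norm, $K$ is any kernel, and $b$ is any number such that $K$ is not constant on $(0,b)$. Here $\alpha_n=1$ and $k_n=n$.*
3. *$\mathcal F=L^p[0,1]$ with $2<p<\infty$, and $K$ and $b$ are as in case 2. Here $\alpha_n=n^{-1/p}$ and $k_n=n$.*

The exponent in case 3 is attained.

**Theorem 3.** *Let $\mathcal F=L^p[0,1]$ with $1\le p<\infty$, and use tapered weights with $K(u)=\exp(-u^p)$. Assume (H1)–(H5). If $p>2$, assume also that $\psi$ is bounded. Put*

$$r_n=h_n^\beta\log^{\beta/p}(2/q_n)+\begin{cases}(nq_n)^{-1/2},&1\le p\le2,\\ (\log n)^{1+1/p}\,(nq_n)^{-1/p},&2<p<\infty.\end{cases}$$

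*If $r_n\to0$, then $\widehat\theta_n^K-\theta_{X_{n+1}}=O_P(r_n)$.*

**Remark.** Take $\delta_n=1/\log n$ in case 3 of Theorem 2. The effective sample size is then at least $n/\log n$, and there is no bias. So for $p>2$ no kernel can guarantee an exponent larger than $1/p$, even with additional logarithms. A constant covariate with independent errors excludes exponents larger than $1/2$. The optimal exponent in $L^p$ is therefore $\min(1/2,1/p)$.

The small ball bound can be made to hold for all large $n$. When $\delta_n$ decreases, it suffices to keep the bandwidth constant between consecutive terms of the subsequence.

**Proof of Theorem 1.** For $0<|u|\le u_0$, put

$$\xi_i(u)=\psi(Y_i,\theta_{X_i}+u)-\mathbb E[\psi(Y_i,\theta_{X_i}+u)\mid\mathfrak G_{i-1}],\qquad S(u)=\sum_{i=1}^nW_i\xi_i(u).$$

Let $E_q=\{x:\phi(x,h/4)\ge q\}$. We use three lemmas.

**Lemma 1.** *Let $\xi_t$ be $\mathfrak G_t$-measurable, with $\mathbb E[\xi_t\mid\mathfrak G_{t-1}]=0$ and $\mathbb E\xi_t^2\le\sigma^2$. Let $(W_{st})$ be a random symmetric positive semidefinite array with entries in $[0,1]$, vanishing for $|t-s|>n$. Assume that $W_{st}$ is $\mathfrak G_{t-1}$-measurable for $s\le t$. Put*

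$$S_t=\sum_{s<t}W_{st}\xi_s,\qquad N_t=\sum_{s<t}W_{st}.$$

*If the law of $(S_t,N_t)$ does not depend on $t$, then for every $k\ge1$,*

$$\mathbb E\,\frac{|S_t|}{N_t+k}\le\sigma\sqrt{\frac2k}.$$

**Lemma 2.** *Under (H1), for every nonincreasing $f\ge0$,*

$$\mathbb E\big[f(|A_t|)\,\mathbb I_{X_t\in E_q}\big]\le\frac2{nq}\sum_{j\ge1}f(j).$$

**Lemma 3.** *The array $(J_{st})$ is positive semidefinite. Under (H1), for $k\ge1$,*

$$\mathbb P\Big(\sum_{s<t}J_{st}<k,\ X_t\in E_q\Big)\le10\sqrt{\frac k{nq}}.$$

Set $B=L(2h)^\beta$, $u=\lambda\sigma/(\gamma\sqrt{nq})$ and $k=nq/\lambda$. If $W_i>0$, then $X_i$ and $X_{n+1}$ have a common neighbour, so $|\theta_{X_i}-\theta_{X_{n+1}}|\le B$. By monotonicity and (H2), the inequality $\widehat\theta_n^J>\theta_{X_{n+1}}+B+u$ implies

$$0<\sum_iW_i\psi(Y_i,\theta_{X_i}+u)\le S(u)-\gamma uN.$$

Likewise, $\widehat\theta_n^J<\theta_{X_{n+1}}-B-u$ implies $S(-u)\le-\gamma uN$.

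On $\{N\ge k\}$, either event gives $|S(\pm u)|/(N+k)\ge\gamma u/2$. Apply Lemma 1 to $(J_{st})$ and use Markov's inequality. The two events together have probability at most

$$\frac{4\sqrt2\,\sigma}{\gamma u\sqrt k}\le\frac6{\sqrt\lambda}.$$

Lemma 3 gives $\mathbb P(N<k)\le\mathbb P(X_1\notin E_q)+10/\sqrt\lambda$, which proves the bound. For the last assertion, take $q=cq_n$ with $c$ small and $\lambda$ large. ∎

**Proof of Theorem 2.** We let the new curve move slightly towards past curves whose error was positive. The same mechanism causes overfitting in adaptive data analysis (Dwork et al. (2015)). Take $p=2$ in case 1 and $p=\infty$ in case 2.

*Step 1: a finite configuration.* Work in $\ell_p^{2n+n^2}$, with unit vectors $e_1,\dots,e_{2n},f_1,\dots,f_{n^2}$, and put $a=\frac12(2n)^{-1/p}$. The points $e_u$ are called *anchors*. The *satellites* are

$$z(s,v)=a\sum_{u=1}^{2n}s_ue_u+\tfrac54f_v,\qquad s\in\{-1,1\}^{2n},\ 1\le v\le n^2.$$

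The distance from $z(s,v)$ to $e_u$ equals $d_\pm$ when $s_u=\pm1$, where

$$d_\pm^p=(1\mp a)^p+(2n-1)a^p+(5/4)^p.$$

For $p=\infty$ we have $d_+=5/4$ and $d_-=3/2$. For large $n$, direct computation shows that:

- all points have norm at most 2, $d_+\ge1$, and $d_-/d_+\ge1+ca$;
- two anchors are at distance at most $d_+$;
- two satellites with different $v$ are at distance at least $d_+$, and more than $d_-$ if $p=2$.

*Step 2: a scale.* We choose $\rho$ with $\rho d_+<b$, and write

$$\kappa=K(\rho d_+),\qquad \Delta=1-K(\rho d_-)/\kappa.$$

In case 1, take $1/d_-<\rho<2/(d_++d_-)$ such that $K$ is continuous at $\rho d_+$. Then $\Delta=1$ and $\kappa\ge K(1-c/\sqrt n)$.

In cases 2 and 3, fix $0<s_1<s_2<b$ with $K(s_1)>K(s_2)$, and let $\kappa_0$ be the average of these two values. The sequence $t_j=s_1(d_-/d_+)^j$ reaches $[s_2,\infty)$ in at most $C/a$ steps. Over these steps $\max(K,\kappa_0)$ decreases by $K(s_1)-\kappa_0$. It therefore decreases by at least $ca$ in one step $[t_j,t_{j+1}]$ with $t_j<s_2$. Taking $\rho=t_j/d_+$ gives $\kappa\ge\kappa_0$ and $\Delta\ge ca$.

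In all cases $\rho\le b$, $\Delta\ge c\alpha_n$ and $\Delta\sqrt n\to\infty$.

*Step 3: a process on the configuration.* Let $(\varepsilon_t)$ be independent symmetric signs. Independently of them, take i.i.d. *marks* $(I_t,U_t,V_t)$, uniform on $\{0,1\}\times\{1,\dots,2n\}\times\{1,\dots,n^2\}$.

Let $s_{t,u}=\varepsilon_j$, where $j$ is the last time in $[t-n,t-1]$ with $I_j=0$ and $U_j=u$. If there is no such time, let $s_{t,u}=1$. Put

$$Z_t=e_{U_t}\ \text{ if }I_t=0,\qquad Z_t=z(s_t,V_t)\ \text{ if }I_t=1.$$

The event $\Omega_n=\{I_{n+1}=1,\ V_{n+1}\notin\{V_1,\dots,V_n\}\}$ has probability tending to $1/2$.

**Lemma 4.** *Let $C_t\in\mathcal F$ be a fixed, finite-valued, time-invariant function of $(\varepsilon_j)_{j<t}$ and of an auxiliary i.i.d. sequence, independent of the signs and marks. Let $q$ be the smallest positive probability of a value of $C_t$. With $|\cdot|_p$ the $\ell_p$ norm on $\mathbb R^2$, put*

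$$w_i=K\Big(\big|\big(h_n^{-1}\|C_{n+1}-C_i\|,\ \rho\|Z_{n+1}-Z_i\|_p\big)\big|_p\Big).$$

*Let $S'=\sum_i\tau_iw_i\varepsilon_i$ and $N'=\sum_i\tau_iw_i$. Then*

$$\mathbb P\big(\Omega_n,\ S'\ge\Delta N'/25,\ N'\ge\kappa qn/25\big)\to\tfrac12.$$

*Step 4: one process for infinitely many $n$.* We use the same signs and independent marks at levels $r=1,2,\dots$, and set

$$Y_t=\varepsilon_t,\qquad X_t=\sum_{r\ge1}\rho_rh_{n_r}T_rZ_t^{(r)}.$$

Here $Z^{(r)}$ and $\rho_r$ are the objects above for $n=n_r$. In cases 2 and 3, the $T_r$ are linear isometries onto spaces of functions with disjoint supports. In case 1 we use Dvoretzky's (1961) theorem: for every $0<\eta\le1$, every finite dimensional Euclidean space has a linear embedding $T$ in $\mathcal F$ with $\|z\|_2\le\|Tz\|\le(1+\eta)\|z\|_2$.

The levels are chosen inductively. Let $C_t$ be the sum of the first $r-1$ terms. Choose $n=n_r$ so large that the probability in Lemma 4 exceeds $1/2-1/r$, that $\delta_n\le q/30$, and that $\Delta qn\ge10^4$.

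We next arrange that, on $\Omega_n$,

$$\big|K(h_n^{-1}\|X_{n+1}-X_i\|)-w_i\big|\le\kappa/n,\qquad 1\le i\le n. \tag{1}$$

For this purpose we require $h_{n_l}\le2^{-l}\eta_r$ for all $l>r$, with $\eta_r$ small. This makes the later terms uniformly small.

- In cases 2 and 3, the later terms can only increase the finitely many distances appearing in the $w_i$. Right-continuity of $K$ gives (1).
- In case 1, we also take $n_r$ so large that distinct values of $C_t$ are more than $10h_n$ apart, and then take $\eta$ small. On $\Omega_n$, each normalized distance either exceeds 1, with $w_i=0$, or is arbitrarily close to the continuity point $\rho d_+$, with $w_i=\kappa$. This gives (1).

Since $Y_i=\pm1$, the forecast is the weighted mean of the $Y_i$. By (1), its numerator and denominator differ from $S'$ and $N'$ by at most $\kappa$. On the event of Lemma 4 we therefore have $\widehat\theta_n^K\ge\Delta/30$ and $N\ge\kappa qn/30\ge\delta_n\kappa n$. This is the stated bound in case 1. In cases 2 and 3 we require also $\delta_n\le\kappa_0q/30$, which gives $N\ge\delta_nn$.

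At least $n$ coordinates of $s_t$ equal 1. So every value of $Z_t$ is within $d_+$ of at least half of the anchors. Since $\rho d_+<b$, taking $\eta$ and $\eta_r$ small gives $\phi(X_1,bh_n)\ge q/4\ge\delta_n$ almost surely.

The series converges uniformly and each term is finite-valued, so $X_t$ has compact support. The process is a time-invariant function of an i.i.d. sequence, hence stationary and ergodic. Finally, $\varepsilon_i$ is independent of $\mathfrak G_{i-1}$. Thus (H2) and (H3) hold with $\theta\equiv0$ and $\gamma=\sigma=u_0=1$. ∎

**Proof of Theorem 3.** Every $i\in A_{n+1}\setminus\{n+1\}$ has $W_i\ge1/(2e)$. Put $k=cnq_n$. By (H4) and Lemma 2, applied to $f(j)=\mathbb I_{j<2ek+1}$, the quantity $\limsup\mathbb P(N<k)$ is arbitrarily small for small $c$.

Write $d_i=\|X_{n+1}-X_i\|$. On $\{N\ge k\}$, Jensen's inequality gives

$$\sum_i\frac{W_i}N\frac{d_i^p}{h^p}\le\log\sum_i\frac{W_i}Ne^{d_i^p/h^p}\le\log\frac nk.$$

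Hence $N^{-1}\sum_iW_id_i^\beta\le h^\beta\log^{\beta/p}(n/k)\le Cr_n$.

By (H3) and (H5), replacing $\theta_{X_{n+1}}$ by $\theta_{X_i}$ changes the $i$-th score by at most $Cd_i^\beta$. Take $u=Mr_n$ with $M$ large. As in the proof of Theorem 1, an error larger than $u$ on $\{N\ge k\}$ implies

$$\max\big(|S(u)|,|S(-u)|\big)\ge\gamma uN/2. \tag{2}$$

Suppose that $p\le2$. The kernel $\exp(-\|x-y\|^p/h^p)$ is positive semidefinite on $L^p$ (Schoenberg (1938)). So is $(1-|t-s|/(n+1))_+$ on $\mathbb Z$, being the autocorrelation of an indicator. Their product is positive semidefinite and gives the tapered weights. By Lemma 1, the probability that (2) holds and $N\ge k$ is at most $C/M$.

For $p>2$, the following lemma, applied to $X_i/h$, shows that this probability tends to zero when $M$ is large.

**Lemma 5.** *Let $2<p<\infty$, $n\ge3$ and $1\le k\le n$. Let $\xi_i$ be martingale differences for $(\mathfrak G_i)$ with $|\xi_i|\le1$. Put $w_i(x)=\tau_i\exp(-\|x-X_i\|_p^p)$ and $N(x)=\sum_iw_i(x)$. With probability at least $1-1/n$, for all $x\in L^p$ with $N(x)\ge k$,*

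$$\Big|\sum_{i=1}^nw_i(x)\xi_i\Big|\le C_p(\log n)^{1+1/p}k^{-1/p}N(x).$$

This completes the proof. ∎

## 5 Some special cases

(i) *Classical regression and quantiles.* For $\psi(y,t)=y-t$, condition (H2) says that $Y_i-\theta_{X_i}$ are martingale differences with bounded conditional variance. For $\psi(y,t)=\mathbb I_{y>t}-(1-\alpha)$, it holds with $\sigma=1/2$ if $\theta_{X_i}$ is the conditional $\alpha$-quantile given $\mathfrak G_{i-1}$ and the conditional density is at least $\gamma$ within $u_0$ of it. Theorem 1 then needs no moment of $Y_i$.

(ii) *The independent case.* Given all the covariates, the $\xi_i(u)$ are independent and centred. The conditional second moment of $S(u)/N$ is therefore at most $\sigma^2/N$, for every kernel and every space. The losses in Theorem 2 relative to this bound are due to dependence.

(iii) *The Hilbert case.* Theorem 2 applies to the indicator kernel and to the quadratic kernel $(1-u^2)_+$, with $k_n$ of order $n$ and $\sqrt n$ respectively. Both can be inconsistent. With the Gaussian kernel and tapered weights, Theorem 3 gives the stochastic term $(nq_n)^{-1/2}$.

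**Remark.** The marginal laws in Theorem 2 are built for the purpose. We do not claim that they satisfy the small ball regularity conditions of Benziadi et al. (2016). The examples do not contradict results at a fixed curve, or uniform results under entropy conditions.

## 6 Some applications

### 6.1 Smoothing parameter selection

Assume (H1)–(H3). Suppose first that, for almost every $x$, we have $\phi(x,r)\ge C_xr^D$ for small $r$, with $C_x>0$. Taking $h_n=n^{-1/(2\beta+D)}$ and $q_n=h_n^D$ in Theorem 1 gives the rate $n^{-\beta/(2\beta+D)}$.

Suppose next that $\phi(x,r)\ge C_x\exp(-Cr^{-D})$. Taking $h_n=4(2C/\log n)^{1/D}$ and $q_n=n^{-1/2}$ gives the rate $(\log n)^{-\beta/D}$.

These are the usual rates for independent data. In neither case does the bandwidth depend on the dependence structure.

### 6.2 Functional time series prediction

Cut a stationary process with continuous paths into consecutive curves $X_i$ of equal length. Let $Y_i=G(X_{i+1})$ be the characteristic to be predicted. If $(X_i)$ is a Markov chain, then (H2) and (H3) are conditions on its transition kernel. Theorem 1 applies with any separable semi-metric, including the supremum norm, and needs no irreducibility or minorization condition.

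The failure in Theorem 2 also occurs with responses of the form $G(X_{i+1})$. Start the induction with $C_t=\varepsilon_{t-1}x_0$, where $\|x_0\|=1$ and, in cases 2 and 3, $x_0$ has its own support. Keep the sum of the other terms below $1/2$ in norm. Then $Y_i$ is the sign of a fixed linear functional of $X_{i+1}$.

## References

[1] Ben-David, S., Pál, D. and Shalev-Shwartz, S. (2009). Agnostic online learning. *Proc. COLT*.

[2] Benziadi, F., Gheriballah, A. and Laksaci, A. (2016). Asymptotic normality of kernel estimator of ψ-regression function for functional ergodic data. *New Trends Math. Sci.* **4**.

[3] Broder, A. (1997). On the resemblance and containment of documents. *Proc. Compression and Complexity of Sequences*.

[4] Delattre, S. and Gaïffas, S. (2011). Nonparametric regression with martingale increment errors. *Stochastic Process. Appl.* **121**.

[5] Dvoretzky, A. (1961). Some results on convex bodies and Banach spaces. *Proc. Internat. Sympos. Linear Spaces*, Jerusalem.

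[6] Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O. and Roth, A. (2015). Preserving statistical validity in adaptive data analysis. *Proc. STOC*.

[7] Ferraty, F., Laksaci, A., Tadj, A. and Vieu, P. (2010). Rate of uniform consistency for nonparametric estimates with functional variables. *J. Statist. Plann. Inference* **140**.

[8] Ferraty, F. and Vieu, P. (2006). *Nonparametric Functional Data Analysis*. Springer.

[9] Gheriballah, A., Laksaci, A. and Sekkal, S. (2013). Nonparametric M-regression for functional ergodic data. *Statist. Probab. Lett.* **83**.

[10] Györfi, L., Morvai, G. and Yakowitz, S. (1998). Limits to consistent on-line forecasting for ergodic time series. *IEEE Trans. Inform. Theory* **44**.

[11] Hazan, E. and Megiddo, N. (2007). Online learning with prior knowledge. *Proc. COLT*.

[12] Jarvis, R. A. and Patrick, E. A. (1973). Clustering using a similarity measure based on shared near neighbors. *IEEE Trans. Comput.* **22**.

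[13] Kpotufe, S. and Orabona, F. (2013). Regression-tree tuning in a streaming setting. *Proc. NIPS*.

[14] Kulkarni, S. R. and Posner, S. E. (1995). Rates of convergence of nearest neighbor estimation under arbitrary sampling. *IEEE Trans. Inform. Theory* **41**.

[15] Laïb, N. and Louani, D. (2010). Nonparametric kernel regression estimation for functional stationary ergodic data: asymptotic properties. *J. Multivariate Anal.* **101**.

[16] Laïb, N. and Louani, D. (2011). Rates of strong consistencies of the regression function estimator for functional stationary ergodic data. *J. Statist. Plann. Inference* **141**.

[17] Rakhlin, A. and Sridharan, K. (2014). Online nonparametric regression. *Proc. COLT*.

[18] Rakhlin, A., Sridharan, K. and Tewari, A. (2015). Sequential complexities and uniform martingale laws of large numbers. *Probab. Theory Related Fields* **161**.

[19] Schoenberg, I. J. (1938). Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.* **44**.

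[20] Xu, H. K. (1991). Inequalities in Banach spaces with applications. *Nonlinear Anal.* **16**.

[21] Yakowitz, S., Györfi, L., Kieffer, J. and Morvai, G. (1999). Strongly consistent nonparametric forecasting and regression for stationary ergodic sequences. *J. Multivariate Anal.* **71**.

## 7 Appendix

**Proof of Lemma 1.** Fix $T>n$ and let $W=(W_{st})_{1\le s,t\le T}$. Put $g_t=\operatorname{sgn}(S_t)/(N_t+k)$ for $n<t\le T$, and $g_t=0$ for $t\le n$.

For $s\ge t$, the factor $g_tW_{st}$ is $\mathfrak G_{s-1}$-measurable, so $\mathbb E[g_tW_{st}\xi_s]=0$. We may therefore complete the triangular sum and apply the Cauchy–Schwarz inequality for $W$:

$$\mathbb E\sum_{t=n+1}^T\frac{|S_t|}{N_t+k}=\mathbb E[g^\top W\xi]\le\big(\mathbb E[g^\top Wg]\big)^{1/2}\big(\mathbb E[\xi^\top W\xi]\big)^{1/2}.$$

The off-diagonal terms of $\xi^\top W\xi$ have mean zero, so $\mathbb E[\xi^\top W\xi]\le T\sigma^2$. Since $W_{st}\ge0$ and $|g_s|\le1/k$,

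$$g^\top Wg\le2\sum_t|g_t|\sum_{s\le t}W_{st}|g_s|\le\frac2k\sum_{t=n+1}^T\frac{N_t+1}{N_t+k}\le\frac{2T}k.$$

Divide by $T-n$ and let $T\to\infty$. ∎

**Proof of Lemma 2.** Points of $E_q$ at mutual distances greater than $h/2$ are the centres of disjoint balls of mass at least $q$. There are thus at most $1/q$ of them. A maximal family yields a measurable partition of $E_q$ into at most $1/q$ cells of diameter at most $h$.

If $t$ is the $j$-th visit to a cell during the times $0,\dots,m$, then $|A_t|\ge j$. Hence

$$\sum_{t=0}^mf(|A_t|)\,\mathbb I_{X_t\in E_q}\le q^{-1}\sum_{j\ge1}f(j).$$

Take expectations, and use stationarity and $m+1\ge n/2$. ∎

**Proof of Lemma 3.** We use Broder's (1997) representation of Jaccard's index. Let $(\zeta_j)$ be i.i.d. uniform on $[0,1]$, independent of the data, and let $\ell_t$ minimize $\zeta_j$ over $j\in A_t$. We have $\ell_s=\ell_t$ exactly when the minimum over $A_s\cup A_t$ lies in $A_s\cap A_t$. Thus

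$$J_{st}=\mathbb P(\ell_s=\ell_t\mid\text{data}).$$

The array $(J_{st})$ is therefore an average of positive semidefinite arrays.

Let $M_t=\#\{s<t:\ell_s=\ell_t\}$ and $0<\pi\le1$. By Lemma 2,

$$\mathbb P(\zeta_{\ell_t}>\pi,\ X_t\in E_q)=\mathbb E\big[(1-\pi)^{|A_t|}\mathbb I_{X_t\in E_q}\big]\le\frac2{\pi nq}.$$

For a given $j$, at most $\lceil2k\rceil\le3k$ times $t$ satisfy both $\ell_t=j$ and $M_t<2k$. Consequently

$$\#\{1\le t\le T:\ \zeta_{\ell_t}\le\pi,\ M_t<2k\}\le3k\,\#\{1-m\le j\le T:\ \zeta_j\le\pi\}.$$

Taking expectations and letting $T\to\infty$ gives $\mathbb P(\zeta_{\ell_t}\le\pi,\ M_t<2k)\le3k\pi$.

If $\sum_{s<t}J_{st}=\mathbb E[M_t\mid\text{data}]<k$, then $\mathbb P(M_t<2k\mid\text{data})\ge1/2$. The probability in the lemma is therefore at most $6k\pi+4/(\pi nq)$. We may assume $k\le nq$, since otherwise the bound is trivial. The choice $\pi=(knq)^{-1/2}$ concludes the proof. ∎

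**Proof of Lemma 4.** The process $C_t$ has finitely many values. It suffices to fix one value $x$, with $\pi_x=\mathbb P(C_0=x)>0$, and to argue on $\Omega_n\cap\{C_{n+1}=x\}$.

Let $\mathcal L$ be the set of $i\in[1,n]$ such that $I_i=0$ and the anchor $e_{U_i}$ is not visited during $(i,n]$. This set depends only on the marks, and $s_{n+1,U_i}=\varepsilon_i$ for $i\in\mathcal L$. Put

$$D=\sum_{i\in\mathcal L}\tau_i\,\mathbb I_{C_i=x}.$$

Each $i>n/2$ has $\tau_i\ge1/2$ and belongs to $\mathcal L$ with probability

$$\tfrac12\big(1-\tfrac1{4n}\big)^{n-i}\ge\tfrac7{16}.$$

The marks are independent of the ergodic process $(C_t)$. So the conditional mean of $D$ given $(C_t)$ is at least $(7\pi_x/64+o_P(1))n$. Changing one mark changes $D$ by at most 3, so its conditional variance is $O(n)$ by the Efron–Stein inequality. Hence

$$\mathbb P(D\ge\pi_xn/10)\to1. \tag{3}$$

Let $K_i^\pm=K(|(h_n^{-1}\|x-C_i\|,\rho d_\pm)|_p)$. Then $\kappa\ge K_i^+\ge K_i^-$, and $K_i^+-K_i^-=\kappa\Delta$ when $C_i=x$. Let $w_i^x$ denote $w_i$ with $C_{n+1}$ replaced by $x$. By Step 1, $w_i^x\le\kappa$ on $\Omega_n$. On the event considered,

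$$S'=\sum_{i\in\mathcal L}\tau_i\frac{K_i^+-K_i^-}2+\sum_{i\in\mathcal L}\tau_i\frac{K_i^++K_i^-}2\,\varepsilon_i+\sum_{i\notin\mathcal L}\tau_iw_i^x\varepsilon_i .$$

Given the marks and the auxiliary sequence, the second sum is a martingale sum. For the third, condition also on $(\varepsilon_j)_{j\in\mathcal L}$. Then $Z_{n+1}$ is fixed, the remaining signs are independent and symmetric, and $w_i^x$ depends only on signs before time $i$. Thus both sums are $O_P(\kappa\sqrt n)$ on $\Omega_n$, and

$$S'/\kappa\ge\Delta D/2-O_P(\sqrt n). \tag{4}$$

Keeping only the terms with $i\in\mathcal L$, $C_i=x$ and $\varepsilon_i=1$, we get in the same way

$$N'/\kappa\ge\sum_{i\in\mathcal L}\tau_i\,\mathbb I_{C_i=x}\frac{1+\varepsilon_i}2=D/2-O_P(\sqrt n). \tag{5}$$

If $C_i\ne x$, then $w_i\le K(\delta/h_n)$, where $\delta$ is the least distance between two values of $C_t$. This bound is $o(\kappa)$: it eventually vanishes in case 1, and $\kappa\ge\kappa_0$ in the other cases. By the ergodic theorem,

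$$N'/\kappa\le(\pi_x+o_P(1))\,n. \tag{6}$$

Since $\Delta\sqrt n\to\infty$, the lemma follows from (3)–(6). ∎

**Proof of Lemma 5.** We write the $p$-th power of the distance as a sum of duality pairings, cover these by predictable sequences, and chain. The passage from a mistake bound to a cover follows Ben-David et al. (2009). Sequential chaining is developed in Rakhlin et al. (2015). Constants depend only on $p$, and $p'=p/(p-1)$.

*Step 1: factorization.* Put $F(s)=|s|^{p-2}s$ and

$$H(s,y)=F(s-y)-F(s)+F(y)+(p-1)|s|^{p-2}y.$$

For real $z$ and $y$, differentiation in $z$ shows that

$$|z-y|^p=|y|^p+|z|^p-pzF(y)-pF(z)y+p\int_0^zH(s,y)\,ds. \tag{7}$$

With $\nu=\min(1,p-2)$, homogeneity and Taylor's formula give

$$|H(s,y)|\le\begin{cases}C|y|^{p-1}|s/y|^\nu,&|s|\le|y|,\\ C|s|^{p-1}|y/s|^{1+\nu},&|s|>|y|.\end{cases}$$

Now let $z,y\in L^p$, and give $[0,1]\times\mathbb R$ the measure $dv\,|s|^{p-1}ds$. Let $A_z(v,s)$ equal $\operatorname{sgn}(s)$ if $s$ lies between 0 and $z(v)$, and 0 otherwise. Then $\int|A_z|^r=\|z\|_p^p/p$ for every $r>0$.

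Split $H(s,y(v))|s|^{1-p}$ as $B_y+B_y'$, according as $|s|\le|y(v)|$ or $|s|>|y(v)|$. The bounds on $H$ give

$$\int|B_y|^{p'}\le C\|y\|_p^p,\qquad\int|B_y'|^p\le C\|y\|_p^p.$$

The last term of (7) integrates to $p\langle A_z,B_y\rangle+p\langle A_z,B_y'\rangle$. So, for $z$ and $y$ in the unit ball,

$$\|z-y\|_p^p=\|y\|_p^p+C\sum_{l=1}^5\langle a_l(z),b_l(y)\rangle. \tag{8}$$

Here $b_l(y)$ is a measurable function of $y$ with values in the unit ball of $\mathbb R$, of an $L^p$ space or of an $L^{p'}$ space. The functional $a_l(z)$ lies in the dual unit ball.

*Step 2: a mistake bound.* For $1<r<\infty$ and $s=\min(r,2)$, the space $L^r$ satisfies

$$\|v+b\|^s\le\|v\|^s+\langle\nabla(v),b\rangle+C\|b\|^s,$$

where $\nabla$ is the continuous derivative of $\|\cdot\|^s$ (Xu (1991)). For the spaces in (8), $s$ equals $p'$ or 2.

Let $\|a\|\le1$, $\|b_i\|\le1$ and $0<\eta\le1$. Start from $v=0$, and at step $i$ approximate $\langle a,b_i\rangle$ by $\langle\nabla(v),b_i\rangle$. While $|\langle a-\nabla(v),b_i\rangle|>\eta$, replace $v$ by $v\pm\mu b_i$. The sign is that of $\langle a-\nabla(v),b_i\rangle$, and $\mu^{s-1}=\eta/(2C)$.

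Each update lowers $\|v\|^s-\langle a,v\rangle$ by at least $\mu\eta-C\mu^s=\mu\eta/2$. This quantity starts at 0 and is never below $-1$. So there are at most $C\eta^{-p}$ updates in all. After the updates at step $i$, the approximation has error at most $\eta$. It is determined by $b_1,\dots,b_i$ and by the list of times and signs of the updates.

*Step 3: predictable covers.* Put $\Lambda=\log n$ and $R=(2\Lambda)^{1/p}$. If $N(x)\ge1$, there is a first index $j$ with $\|x-X_j\|\le R$. Let

$$\mathcal I_j=\{i\ge j:\ \|X_i-X_j\|\le2R\}.$$

Indices outside $\mathcal I_j$ have $\|x-X_i\|>R$, so their total weight is at most $1/n$.

For $i\in\mathcal I_j$, apply (8) to $(x-X_j)/(2R)$ and $(X_i-X_j)/(2R)$. Apply Step 2 to each of the five terms, with accuracy $c\eta/\Lambda$. This produces numbers $u_i$ with $|u_i-\|x-X_i\|^p|\le\eta$ on $\mathcal I_j$. Put $u_i=\infty$ elsewhere.

For fixed $j$ and fixed update lists, $u_i$ is a function of $X_1,\dots,X_i$, so it is $\mathfrak G_{i-1}$-measurable. Thus, for every realization and every $x$ with $N(x)\ge1$, the sequence $(u_i)$ is the value of a member of one fixed family $\mathcal U(\eta)$ of predictable sequences. Counting the lists gives

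$$\log|\mathcal U(\eta)|\le C\Lambda(\Lambda/\eta)^p.$$

*Step 4: chaining.* Let $\eta_*=\Lambda^{1+1/p}k^{-1/p}$. The lemma is trivial if $\eta_*\ge1$. Otherwise put $\eta_l=2^{-l}$, and let $l_*$ be the first index with $\eta_{l_*}\le\eta_*$.

Given $x$, take the approximations $u^l\in\mathcal U(\eta_l)$. Put $u^{-1}=\infty$ and

$$g_i^l=\tau_i\big(e^{-u_i^l}-e^{-u_i^{l-1}}\big).$$

Then $|g_i^l|\le C\eta_lw_i(x)$, so $\sum_i(g_i^l)^2\le C\eta_l^2N(x)$.

For any predictable sequence $g$ and any $\lambda,Q>0$, Hoeffding's exponential supermartingale gives

$$\mathbb P\Big(\Big|\sum_ig_i\xi_i\Big|\ge\frac\lambda2\sum_ig_i^2+\frac Q\lambda\Big)\le2e^{-Q}.$$

Take $Q_l=C\Lambda(\Lambda/\eta_l)^p$ with $C$ large, and $\lambda_l=\eta_l^{-1}\sqrt{Q_l/k}$. Use a union bound over all levels and all pairs of members of consecutive covers. With probability at least $1-1/n$, for every $l$ and every $x$ with $N(x)\ge k$,

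$$\Big|\sum_ig_i^l\xi_i\Big|\le C\eta_l\sqrt{Q_l/k}\,N(x)\le C\eta_l(\eta_*/\eta_l)^{p/2}N(x).$$

Since $p>2$, these bounds grow geometrically in $l$, and their sum over $l\le l_*$ is at most $C\eta_*N(x)$. The remaining approximation error is at most $C\eta_*N(x)+1/n$. As $1/n\le\eta_*N(x)$, the lemma follows. ∎
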